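# Recursive Separator Pushing for Complete Order-by-Order Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive separator pushing (RSP) is a new constraint-based method for learning the structure of a Bayesian network. Like the recursive autonomy identification (RAI) algorithm, it alternates conditional independence (CI) tests of increasing order with edge direction. The correctness theorem for RAI concerns only the final pattern. We prove that RSP is complete after every order k: its current structure answers all CI tests of order at most k correctly, including those never performed. Earlier algorithms with this guarantee draw condition sets from all n variables, at a cost of up to Θ(n^(k+2)) tests. At order k, RSP needs at most $\sum_v p(v)\binom{p(v)-1}{k}$ tests, where p(v) is the number of potential parents of v left by the previous order. This is the test budget of RAI, evaluated on the smallest sound sets of potential parents. The bound is tight up to a factor of two.

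## 1 INTRODUCTION

CI tests lose power as their order, the size of the condition set, grows. Constraint-based algorithms therefore usually start from low orders, and they choose condition sets in one of two ways.

Local algorithms choose them near the tested pair. The PC algorithm [Spirtes et al., 2000] uses adjacent nodes. The RAI algorithm [Yehezkel and Lerner, 2005; 2009] directs edges early and uses only potential parents, and its main theorem states that faithful data yield the correct pattern. Wienöbst and Liśkiewicz [2021] also reduce the tests of PC, by detecting non-adjacencies early. A local search is cheap once the structure is sparse, but it misses separators far from the tested pair. Indeed, PC may need exponential time although small separators exist [Ganian et al., 2024].

Exhaustive algorithms choose condition sets from all variables. LOCI [Wienöbst and Liśkiewicz, 2020] reads all CI statements of order at most k and returns a pattern that represents them exactly. The k-PC algorithm [Kocaoglu, 2023] also searches all sets of at most k nodes. Its author bounds the cost by O(n^(k+2)) and leaves faster variants open. Lee et al. [2025] use fewer condition sets, but learn a coarser class. The algorithms with the best bounds on the total number of tests [Mokhtarian et al., 2021; Franquesa Monés et al., 2026] do not keep the order low.

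We obtain the output of LOCI within the test budget of RAI. RSP enumerates the same sets of potential parents as RAI, but moves some of them through the structure already learned, to a minimum cut, before testing. One test per set then reveals everything that its order can reveal. Section 2 fixes notation, Section 3 presents and proves the algorithm, Section 4 gives examples and a lower bound, and Section 5 concludes.

## 2 PRELIMINARIES

The true structure G is a directed acyclic graph (DAG) on n nodes with maximal in-degree d. Pa, An and Desc denote parents, ancestors and descendants, and every node is its own ancestor and descendant. A set A is *ancestral* if An(A) = A. We write x ⊥ y | S when S d-separates the nodes x, y ∉ S. We use three standard facts.

**(F1)** Call a walk *open* given S if all its collider occurrences are in S and all its other node occurrences are outside S. Two nodes are d-connected exactly when an open walk joins them [Shachter, 1998]. Each node of such a walk is an ancestor of an endpoint or of S. For x ∉ S, Con(x|S) denotes the set of ends of open walks from x, including x itself.

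**(F2)** x ⊥ y | S holds exactly when S separates x and y in the moral graph of An({x,y} ∪ S) [Lauritzen et al., 1990]. In that case S ∩ An({x,y}) also d-separates them. Hence minimal separators are the minimal vertex cuts in the moral graph of An({x,y}), and a minimum one is found by a flow computation [Acid and de Campos, 1996; Tian et al., 1998].

**(F3)** DAGs are Markov equivalent exactly when they share skeleton and V-structures [Verma and Pearl, 1990]. We represent such a class by its completed partially directed graph, or *pattern*. Its undirected components have the following properties [Andersson et al., 1997].

- They are chordal, and can be ordered so that every directed edge leads to a later component.
- All nodes of a component K have the same set P of parents outside K.
- In every represented DAG, the parents of a node within its own component form a clique.
- For every clique B ⊆ K and v ∈ B, some represented DAG has Pa(v) = (P ∪ B)∖{v}.

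When B is a maximal clique we call (P ∪ B)∖{v} a *maximal parent set*. A partially directed graph can be extended to a DAG without new V-structures, when this is possible, and the DAG converted to its pattern, in polynomial time [Dor and Tarsi, 1992; Meek, 1995].

We regard an undirected edge as two opposite arcs. The *potential parents* Pa_p(v) are the tails of the arcs into v.

**Definition 1:** Two nodes are *k-separable* if some set of at most k nodes d-separates them, and *k-inseparable* otherwise.

**Definition 2:** Two DAGs are *k-equivalent* if they agree on all statements x ⊥ y | S with |S| ≤ k. The class of G is [G]_k. A member is *maximal* if it is not a proper subgraph of another member. We write κ for the least k at which all members are Markov equivalent.

The maximal members form one Markov equivalence class (Lemma 3). Its pattern, **R_k**, is the output of LOCI. Thus u → v is an arc of R_k exactly when some member of [G]_k has this edge.

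**Definition 3:** For u ≠ v, write u ≼_k v if there are no t and S with |S| ≤ k, t ⊥ v | S and u ∈ Con(t|S).

This relation depends only on [G]_k. It holds for every edge u → v of every member, and it implies that u and v are k-inseparable (take t = u).

**Definition 4:** Let x ∉ Q. A set S *shields* Q from x if x ∉ S and Con(x|S) ∩ Q = ∅. The least size of such a set is ρ(x,Q). We say that Q *masks* x at order k if every set Con(t|S) with |S| ≤ k that contains x also meets Q.

Shielding Q is the same as d-separating x from a new childless node with parents Q. By (F2), the minimum shields are therefore the minimum sets, excluding x, that meet all paths from x to Q in the moral graph of An({x} ∪ Q). One of them is *closest* to x: the component of x that it leaves is contained in the component left by any other. It is found by a flow computation [Ford and Fulkerson, 1962], and we denote it by **push(x,Q)**.

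## 3 RECURSIVE SEPARATOR PUSHING

Iteration k turns R_{k−1} into R_k. As in RAI, ancestor sub-structures are treated before their descendants. We show that a new separator for an edge into a component K either consists of potential parents or lies wholly before K. In the second case, some k potential parents can be pushed to a separator.

Moving a cut to an extreme position is a known device in graph algorithms [Marx, 2006; Kratsch and Wahlström, 2012]. The added difficulty here is that the moral graph itself depends on the unknown parents.

### 3.1 THE RSP ALGORITHM

The algorithm first tests all pairs marginally. It forms the arcs u → v with u ≼_0 v, completes them to a pattern R, and calls RSP(1,R), shown in Figure 1.

Within a call, adjacency and Pa_p refer to the input R. No test is repeated. The first set found to separate x and v is recorded as S(x,v) = S(v,x).

> **Function RSP(k,R)**
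>
> **Exit condition.** Return R if there are no maximal parent set F and x ∈ F such that F∖{x} masks x at order k−1 in the DAGs of R.
>
> Set A = ∅ and let H be the empty DAG. For each component K of R in order, with parent set P, run stages A–D.
>
> **A. Thinning with sets that precede K**
> 1. For all v ∈ K, x ∈ P and T ⊆ P∖{x} with |T| = ρ_H(x,T) = k, test x and v given push_H(x,T).
> 2. For each v ∈ K, obtain E_v from P by removing Con_H(x|S(x,v)) for every x separated from v in step 1. Form H⁺ from H by adding each v ∈ K as a childless node with parents E_v.
> 3. For all adjacent x, v ∈ K, find a minimum separator in H⁺, and test it if it has k nodes.
>
> **B. Thinning with sets that meet K**
>
> For all v ∈ K and x ∈ Pa_p(v), test x and v given every S ⊆ Pa_p(v)∖{x} such that |S| = k, S meets K, and (S ∪ {x,v}) ∩ K is a clique.
>
> **C. Removing arcs**
>
> For all v ∈ K, y ∈ Pa_p(v) with a recorded S = S(y,v), and u ∈ Pa_p(v)∖S, remove the arc u → v if u = y or if u and y are dependent given S. Decide dependence by the first rule that applies.
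> 1. If u and y are non-adjacent nodes of K, perform the test.
> 2. If S ⊆ A, they are dependent exactly when they are d-connected given S in H⁺, or both lie in K and step A3 did not separate them.
> 3. Otherwise they are dependent, unless stage B found them independent given S.
>
> **D. Extending the learned part**
>
> Add K to A. Let H be a DAG that extends the surviving graph on A without new V-structures.
>
> After the last component, return RSP(k+1, pattern of H).

Figure 1: The RSP algorithm

### 3.2 MINIMALITY, STABILITY & COMPLEXITY

**Minimality** A procedure that uses orders at most k cannot distinguish the members of [G]_k. If it never discards a true parent, it must keep every arc of R_k. The potential parent sets of RSP are therefore the smallest possible after every order.

**Stability** Faithfulness above order k plays no part in the output of iteration k. Any DAG of R_k answers all tests of order at most k, so the output of k-PC, for example, can be computed from it without returning to the data.

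**Complexity** Let p_k(v) be the number of potential parents of v in R_k, and put

$$N_k=\sum_v p_{k-1}(v)\binom{p_{k-1}(v)-1}{k}.$$

The same expression counts the order-k tests that RAI and PC may have to perform, with their own potential parents or adjacent nodes in place of those of R_{k−1}. By minimality, no sound procedure has a smaller value. Once every node has at most p potential parents, all later orders together cost RSP at most np·2^(p−1) tests. LOCI reads Θ(n^(k+2)) statements at each fixed order k, however sparse the structure is.

### 3.3 CORRECTNESS

**Proposition:** Suppose that the tests performed by RSP are answered according to d-separation in G.

1. After each order k that it reaches, RSP holds the pattern R_k.
2. Order 0 takes n(n−1)/2 tests. Iteration k ≥ 1 takes at most N_k tests, all of order k. Its running time is (1+N_k)n^O(1), with an exponent independent of k.
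3. RSP stops after order κ ≤ d and returns the pattern of G.

**Proof:** We establish five general lemmas and then use induction on k.

**Lemma 1:** Let A be ancestral in a DAG and let S ⊆ A. For v ∉ A, let the *entry set* Q_v consist of the nodes of A that start a directed path to v with no further node in A. Let t, t′ ∈ A∖S and u, v ∉ A.

(a) t ⊥ v | S exactly when Con(t|S) misses Q_v. Open walks between nodes of A stay in A.

(b) u ⊥ v | S exactly when u and v have no common ancestor outside A, and Con(q|S) misses Q_v for all q ∈ Q_u∖S.

(c) If A ∪ {v} is ancestral, then t ⊥ t′ | S ∪ {v} exactly when t ⊥ t′ | S and S separates v from at least one of t, t′.

*Proof.* A walk open given S has no collider outside A, and no edge enters A. Once the walk follows an arrow to a node outside A, it follows arrows to its end. This gives (a). Applied from both ends, it gives (b), since an open walk that avoids A has no collider. In (c), an open walk stays in A ∪ {v}, where v has no child. Either it avoids v, or its first and last segments join t and t′ to v. Conversely, two such segments meet in a collider at v. ∎

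The next lemma is a familiar inference rule (compare Claassen and Heskes [2011]).

**Lemma 2:** (a) If t ⊥ v | S and w ∈ Con(t|S) ∩ Con(v|S), then w ∉ An({t,v} ∪ S). Consequently Desc(w) ⊆ Con(t|S).

(b) If y is k-inseparable from v and is an ancestor of v, or of some u ≼_k v, then y ≼_k v.

*Proof.* (a) Take open walks from t and from v to w. If w ∈ An(S), join them by a shortest directed path from w to S, traversed forth and back. If w ∉ An(S) but w is an ancestor of t or v, replace the corresponding walk by a directed path. Either way we obtain an open walk from t to v, a contradiction.

(b) Suppose t ⊥ v | S, |S| ≤ k and y ∈ Con(t|S). Inseparability gives y ∈ Con(v|S). By (a), Con(t|S) contains v or u, which is impossible. ∎

The description of maximal members below is due to Wienöbst and Liśkiewicz [2020]. We prove it in the form that we need.

**Lemma 3:** (a) Let A be the set of non-descendants of v in a DAG, and let u ∈ A. Suppose that every Con(t|S) with t ∈ A, S ⊆ A and |S| ≤ k that contains u also meets Pa(v). Then adding u → v gives a k-equivalent DAG.

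Now let M be a maximal member of [G]_k.

(b) If u is a proper ancestor of v in M and they are k-inseparable, then u → v is in M.

(c) If u ≼_k v, then u and v are adjacent in M.

(d) Suppose a graph contains all edges of M as arcs, and all its arcs u → v satisfy u ≼_k v. Then it has the skeleton and V-structures of M, and M extends it.

*Proof.* (a) Start from A, on which the two DAGs coincide. Add v, and then the other nodes in topological order. Each step preserves k-equivalence. Statements with the new node as an endpoint are determined by Lemma 1(a), and by hypothesis the extra parent u changes none of them. Statements with the new node in the condition set then follow from Lemma 1(c).

(b), (c) By (a) and maximality, M contains u → v whenever u ≼_k v and u ∉ Desc(v). With Lemma 2(b) this proves (b). If u ≼_k v and u ∈ Desc(v), then (b) gives v → u. This proves (c).

(d) The skeletons agree by (c), so every directed edge of the graph is an edge of M. Let x → z ← y be a V-structure of M. By symmetry it suffices to refute z ≼_k y. If x and y are k-separable, a minimum separator S avoids z, so z ∈ Con(x|S), which refutes it. Otherwise z ≼_k y would give x ≼_k y by Lemma 2(b), contradicting (c). ∎

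Applying (d) to the whole relation ≼_k shows that all maximal members are Markov equivalent. A DAG Markov equivalent to them is a member with equally many edges, so it is maximal too.

The next lemma shows that one separator per pair suffices for directing edges.

**Lemma 4:** In any DAG, if u ≼_k v fails, then u has an ancestor y ≠ v that is k-separable from v, such that u ∈ Con(y|S′) for every minimal separator S′ of y and v.

*Proof.* Let t ⊥ v | S, |S| ≤ k and w_0 = u ∈ Con(t|S). Suppose that w_i ∈ Con(t|S) is k-inseparable from v. By Lemma 2(a), w_i ∉ An({t,v} ∪ S). An open walk from t to w_i must therefore end with an edge w_{i+1} → w_i. Then w_{i+1} ∈ Con(t|S), so w_{i+1} ≠ v.

By acyclicity, this process stops at some y = w_m that is k-separable from v. The nodes w_0, …, w_{m−1} lie outside An({y,v}), and hence outside S′. The directed path from y to u is thus open given S′. ∎

**Lemma 5 (pushing):** In any DAG H, if ρ(x,Q) = k ≥ 1, then some T ⊆ Q with |T| = ρ(x,T) = k has the property that push(x,T) shields all of Q from x.

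*Proof.* Let Γ_Q be the moral graph of An({x} ∪ Q). For each edge of Γ_Q that is not in H, fix a common child of its ends within Γ_Q, called its *witness*. By Menger's theorem, Γ_Q has k paths from x to Q that pairwise share only x. Choose them to minimize the number of edges not in H plus the number of colliders. A collider here is an inner node entered by two edges of H along its path. Let T be the set of the k ends.

We claim that all path nodes, and all witnesses of path edges, lie in An({x} ∪ T). Otherwise let c be the topologically last of them outside this set. There is a directed path π from c to Q. The proper descendants of c are also outside An({x} ∪ T), so none of them is a path node or one of these witnesses. There are two cases.

- If c lies on a path, it is an inner node with no child among the path nodes and witnesses, so it is a collider. Replace the part of the path after c by π.
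- Otherwise c is the witness of a path edge a–b, with a nearer to x. Replace the part after a by a → c followed by π.

In both cases the paths remain disjoint and the minimized number drops. This proves the claim. The k paths therefore lie in Γ_T, and ρ(x,T) = k.

Let Z be a minimum shield of Q. It has one node on each path, so it lies in An({x} ∪ T) and is a minimum shield of T. Put Z′ = push(x,T). Let X and X′ be the components of x in Γ_T − Z and Γ_T − Z′. Then X′ ⊆ X, and X misses Q.

Suppose that a path of Γ_Q from x to Q avoids Z′. It leaves X′ from some node a, along an edge that is not in Γ_T. Thus a has a child c in Γ_Q outside An({x} ∪ T), namely the next node or the witness of that edge. A directed path from c to Q stays outside An({x} ∪ T), and so avoids Z. Since a ∈ X, this joins x to Q in Γ_Q − Z, a contradiction. ∎

**Base case:** The marginal tests determine ≼_0. By Lemma 3(d), its arcs complete to R_0.

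**Inductive case:** Let k ≥ 1 and R = R_{k−1}. Fix a maximal member M of [G]_{k−1} that contains G. It is a DAG of R, and nodes adjacent in R are (k−1)-inseparable.

Consider the moment when a component K, with parent set P, is reached. Both A and A ∪ K are ancestral in every member of [G]_{k−1}. By an inner induction, assume that H is k-equivalent to the induced subgraph G[A]. Separation refers to G unless stated otherwise.

**Lemma 6:** Let |S| = k.

(a) If S ⊆ A ∪ K meets K, then any two nodes of P∖S are dependent given S.

(b) Suppose that x → v is in M, v ∈ K and x ⊥ v | S. Then either S ⊆ A and |P| ≥ k, or S meets K and S ⊆ Pa_M(v).

*Proof.* Fix a topological order of M that begins with A.

(a) Let z ∈ K be the last node of S. Each p ∈ P∖S is adjacent to z in R, so a walk open given S∖{z} joins p to z. By (F1), no node of this walk comes after z. Hence z occurs only at its end, and is entered by an arrow. Two such walks form a walk that is open given S.

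(b) The separator S is minimal. Let Γ be the moral graph of G on An_G({x,v}) ⊆ A ∪ K. Let X and Y be the components of x and v in Γ − S. Every node of S has a neighbor in both. We make two observations.

*First,* let v ∈ D ⊆ K, where D contains all its M-children in K, and let all edges of M entering D start in a set E disjoint from D. Then every edge of Γ leaving D ends in E. Moreover, if S misses D, then |E| ≥ k. Indeed, every path of Γ from v to x meets S, so it leaves D before reaching x. A subset of E∖{x} therefore separates x and v.

*Second,* for u ∈ K, all edges of M entering Desc_M(u) ∩ K start in Pa_M(u). This is clear for tails in P. For a tail t ∈ K, take its earliest child h in that set. If h ≠ u, then h has a parent h′ in the set, which is adjacent to t by (F3). Since t is not a descendant of u, we get t → h′, contrary to the choice of h.

If S ⊆ A, the first observation with D = K gives |P| ≥ k. Suppose instead that S meets K. By (a) and (F2), X and Y cannot both meet P. One of them, W, misses P and contains x or v. The first observation gives W ⊆ K, and then S ⊆ K ∪ P.

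It remains to exclude a node z ∈ S ∩ K outside Pa_M(v). Such a z is an M-ancestor of v that is not adjacent to v. Let u be the earliest node that is, in M, a proper descendant of z, an ancestor of v, and not adjacent to z. Put

D = Desc_M(u) ∩ K and E = Pa_M(u).

Every e ∈ E is adjacent to z. For descendants of z this follows from the choice of u, and for other nodes from the second observation applied to z. So every separator of z and u in M contains E. By Lemma 3(b), z and u are (k−1)-separable, whence |E| ≤ k−1. The two observations now show that S meets D.

Since z ∉ D ∪ E, it has no Γ-neighbor in D. Both X and Y thus contain nodes outside D. As v ∈ D and x ∈ D ∪ E, both meet E, say in e and e′. One of these parents of u lies in W ⊆ K, so e and e′ are adjacent in M by (F3). Yet by (F2) they are separated by S, and hence by S ∩ An_G({e,e′}). This set misses D, so it has at most k−1 nodes, a contradiction. ∎

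By Lemma 6(b) and (F3), stage B finds every k-node separator that meets K, for every adjacent pair in P ∪ K with an end in K. The remaining separators lie in A.

**Lemma 7:** Let S ⊆ A and |S| ≤ k.

(a) If S separates v ∈ K from x ∈ Pa_p(v), then stage A records a separator of x and v.

(b) Two nodes of (A ∪ K)∖S are separated by S in G exactly when they are separated by S in H⁺ and have no common G-ancestor in K.

*Proof.* Let Q_v ⊆ P be the entry set of v in G.

First let x ∈ P in (a). By Lemma 1(a), the subsets of A with at most k nodes that separate x and v are exactly those that shield Q_v from x in H. Hence ρ_H(x,Q_v) = k, and by Lemma 5 a test in step A1 succeeds.

Next we show, for t ∈ A∖S, that

Con_H(t|S) misses Q_v ⇔ Con_H(t|S) misses E_v. (1)

Every set removed in step A2 misses Q_v, so Q_v ⊆ E_v. For the other direction, suppose that Con_H(t|S) misses Q_v and contains u ∈ P. We must show that u ∉ E_v. Apply Lemma 4 to G[A] extended by a node v with parents Q_v. It gives a G-ancestor y of u that is separated from v by at most k nodes of A, with u ∈ Con_G(y|S′) for every minimal separator S′ ⊆ A.

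The nodes y and v are (k−1)-inseparable. Suppose that S_0, with at most k−1 nodes, separates them. Then Con_M(y|S_0) misses P. By Lemma 1(a), so does Con_M(y|S_0 ∩ A), and S_0 ∩ A separates y and v in M, hence in G. A minimal separator inside S_0 ∩ A then contradicts u ≼_{k−1} v.

Lemma 3(b) now gives y ∈ P. By the case already proved, step A1 records a separator of y and v, which is minimal. So step A2 removes u, and (1) holds.

Part (b) follows from Lemma 1 and (1). For two nodes of K, apply (1) to each in turn, using the symmetry of d-connection.

Finally let x ∈ K in (a). Then x and v have no common ancestor in K. By (b), a minimum separator in H⁺, which lies in A, has exactly k nodes and separates them in G. Step A3 finds it. ∎

*Stage C decides dependence correctly.* Rule C1 is a test. Rule C2 follows from Lemma 7. Rule C3 follows from Lemma 6(a) when u, y ∈ P. Otherwise u and y are adjacent, and it follows from Lemma 6(b).

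*An arc u → v of R into K is removed exactly when u ≼_k v fails.* Each removal exhibits such a failure. Conversely, suppose that u ≼_k v fails, and take y from Lemma 4 applied to G. As u ≼_{k−1} v, the nodes y and v must be (k−1)-inseparable. By Lemmas 2(b) and 3(c), they are adjacent in R. Since y ∈ An_G(u) ⊆ A ∪ K, we have y ∈ Pa_p(v). By Lemmas 6 and 7, a separator S(y,v) is recorded, and it is minimal. So stage C removes u → v.

*Stage D restores the assumption on H.* Let M′ be a maximal member of [G]_k. It belongs to [G]_{k−1}, so its edges are arcs of R, and they satisfy ≼_k. By Lemma 3(d), M′[A ∪ K] extends the surviving graph on A ∪ K and has the same V-structures. Hence the new H exists and is Markov equivalent to M′[A ∪ K], which is k-equivalent to G[A ∪ K]. After the last component, the pattern of H is R_k. This proves part 1.

**Number of tests:** N_k counts the triples (v,x,T) with x ∈ Pa_p(v), T ⊆ Pa_p(v)∖{x} and |T| = k. We charge each test to a different triple.

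- Step A1 uses its own triple, in which x ∈ P and T ⊆ P.
- Step A3 uses a triple with x ∈ K and T ⊆ P. One exists, because P separates x and v in H⁺ and so |P| ≥ k.
- Stage B uses (v,x,S). Here S meets K and (S ∪ {x}) ∩ K is a clique.
- Rule C1 uses (v,y,T), where T consists of u and k−1 further nodes. These are taken from S if S meets K. Otherwise they are taken from P, which Lemma 6(b) allows. The node u is the only member of T not adjacent to y, so it can be recovered from the triple.

The four kinds are disjoint. Each triple requires polynomial work, and so do steps A2 and A3 and stages C and D.

For the exit condition, note that a chordal graph has at most n maximal cliques. Also, Q masks x at order k exactly when x ≼_k w for a new childless node w with parents Q. By Lemma 4, this is decided by computing one minimum separator from w for each node. This proves part 2.

**Termination:** We show that the exit condition holds for R_k exactly when all members of [G]_k are Markov equivalent. Masking is the same in all DAGs of R_k.

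Suppose that F∖{x} masks x at order k. Take a DAG of R_k and a node v with Pa(v) = F. By Lemma 3(a), deleting x → v leaves a member of [G]_k, and it has a different skeleton.

Conversely, let a member G′ be a proper subgraph of a maximal member M, lacking the edge x → v. Put Q = Pa_M(v)∖{x}. Suppose that Q does not mask x in M. Lemma 4, applied with a new childless node whose parents are Q, gives y and S within An_M(Pa_M(v)), with |S| ≤ k, such that Con_M(y|S) contains x and misses Q. By Lemma 1(a), S separates y and v in G′ but not in M, a contradiction. So Q masks x, and so does F∖{x} for a maximal parent set F ⊇ Pa_M(v).

RSP therefore stops after order κ, and R_κ is the pattern of G. Finally, non-adjacent nodes of G are separated by the parents of one of them, so G is maximal in [G]_d. Every maximal parent set F of R_d has at most d nodes, since the last node of the clique has at least |F| parents in G. The set Con(x|F∖{x}) then shows that x is not masked. Hence κ ≤ d. ∎

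## 4 EXAMPLES AND RESULTS

### 4.1 A SYNTHETIC PROBLEM

The following family shows what pushing adds to a search among potential parents. Let x have two non-adjacent parents and four children s_1, …, s_4. Each s_i is the root of a complete binary tree of depth h ≥ 1, directed away from the root. Every leaf is a parent of one further node z. There are n = 8·2^h nodes, of which n/2 are leaves.

Without z the graph is a polytree, so its non-adjacent pairs are 1-separable. The parents of x are separated from z by {x}. An inner tree node is separated from z by its parent and its two children. The pair x, z needs four nodes. By Lemma 3(b), R_3 is G with the extra edge x → z, and all its edges are directed.

A set of potential parents of x or z that separates them must contain every leaf. A search among potential parents, continued from R_3, therefore removes x → z only at order n/2. PC performs at least 2^(n/2−1) tests on this graph, since it tries all subsets of the other leaves for each true edge into z.

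At order 4, RSP pushes any set with one leaf from each tree to {s_1, …, s_4}. All other candidates have ρ < 4. It thus performs a single test of order 4, obtains G and exits. LOCI reads Θ(n⁶) statements of that order.

### 4.2 A MATCHING LOWER BOUND

We use a standard construction (compare Mokhtarian et al. [2021]). Let G be a disjoint union of complete DAGs on p+1 nodes each, and let 1 ≤ k ≤ p−1. Then $N_k=np\binom{p-1}{k}$.

Choose x, y and a k-node set S in one block. Form G′ by ordering this block as S, x, y and the rest, and omitting only the edge x → y. Among tests of order at most k, G and G′ differ only on the test of x and y given S. They share R_{k−1} but not R_k.

Any deterministic algorithm that always obtains R_k from tests of order at most k must therefore perform this test on G, even when it is given R_{k−1}. There are N_k/2 such tests, and at order k RSP performs exactly these.

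## 5 DISCUSSION

The guarantee stated for RAI is that its final pattern is correct. RSP also returns that pattern, and it holds the exact pattern R_k after every order, within the same test budget. A search over all condition sets is thus unnecessary for complete low-order learning. The cost of each order is governed by the potential parents that the previous order could not exclude.

The results assume correct test answers and no hidden variables, and we report no experiments. The comparison with PC and RAI concerns their per-order budgets, since a particular run of either may find a separator early and use less. Finite-sample behavior and an extension to hidden variables remain open.
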